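\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{;}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\title{Cluster Recovery in Panel Data: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
\cite{cai} estimates unknown clusters in a panel regression by thresholding long-run correlations, and states that the clusters are recovered exactly with probability tending to one. We give a short proof of exact recovery. The estimator is treated as a single bilinear form, which is bounded by applying one martingale argument twice. No exponential inequality is needed. The original statement is false as printed, so we prove it with four corrections and show by example that none of them can be omitted. The corrected theorem covers the whole original range of bandwidths, panel sizes and numbers of clusters.
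\end{abstract}

\section{Introduction}

Suppose that $N$ units are observed for $T$ periods and satisfy
\[
Y_{i,t}=X_{i,t}'\beta+U_{i,t}\quad,\quad E[X_{i,t}U_{i,t}]=0~.
\]
Cluster-robust inference on $\beta$ starts from a partition of the units into groups whose scores $X_{i,t}U_{i,t}$ are unrelated. \cite{cai} proposes to learn this partition from the data. For each pair of units, he estimates the long-run correlation of the scores with a Bartlett kernel of bandwidth $L$, and he links the pair if the estimate reaches $T^{\eta-1/2}$, where $0<\eta<1/2$. His Theorem 1 asserts that the resulting groups equal the true clusters with probability tending to one whenever $L\to\infty$, $L=o(\sqrt T)$ and $N=O(T^c)$.

We give a simpler proof of exact recovery, based on two observations. First, there are only polynomially many pairs of units, so Markov's inequality with a high moment controls all of them. Second, the estimator need not be split into lags. It is a bilinear form in the scores, that is, a sum over $t$ of the score at date $t$ times a weighted sum of earlier scores. The same martingale argument bounds the inner and the outer sum, and gives the rate $\sqrt{L/T}$. The only imported tools are Burkholder's inequality and the standard mixing bound for a conditional expectation.

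The statement has to be corrected before it can be proved. For instance, it fails for two independent white noise units when $\eta=1/8$ and $L=\lceil T^{1/3}\rceil$. Four things are needed. The threshold must dominate the sampling noise. It must dominate the kernel bias between clusters, which is zero when clusters are independent. Each cluster must be connected by nonzero correlations. Finally, the regressors need moment bounds, which the original proof uses without listing them. For each requirement we give a model that satisfies the printed assumptions and the other three requirements, and in which recovery fails.

Section \ref{s:model} lists the assumptions, and Section \ref{s:method} describes the procedure and states the theorem. Section \ref{s:lit} compares the argument with earlier work, and Section \ref{s:concl} sums up. The proof is in Appendix \ref{a:proofs} and the counterexamples are in Appendix \ref{a:examples}.

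\section{Model and Assumptions}\label{s:model}

The regressor $X_{i,t}$ has fixed dimension $p$. We write $W_{i,t}=X_{i,t}U_{i,t}$ for the score and $W^{(a)}_{i,t}$ for its $a^{\text{th}}$ coordinate. The Euclidean norm of a vector and the Frobenius norm of a matrix are both denoted $|\cdot|$, and $\|Z\|_m=(E|Z|^m)^{1/m}$. The constants in the assumptions do not depend on $N$ or $T$.\footnote{We read three misprints in \cite{cai} in the evident way: $\underline\lambda$ is positive, the mixing coefficient involves an intersection, and the last line of his equation (1) is the mirror image of the line before it.}

\begin{assumption}[Model]\label{as:model}
$Y_{i,t}=X_{i,t}'\beta+U_{i,t}$ with $E[W_{i,t}]=0$. The smallest eigenvalue of $G=(NT)^{-1}\sum_{i,t}E[X_{i,t}X_{i,t}']$ is at least $\underline\lambda>0$.
\end{assumption}

By the data at date $t$ we mean $(X_{i,t},U_{i,t})_{i\le N}$. Let $\mathcal F_s^t$ be the $\sigma$-algebra generated by the data at dates $s$ through $t$.

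\begin{assumption}[Strong Mixing]\label{as:mixing}
The data are stationary in $t\in\mathbb Z$, and for some $C_1,\kappa>0$ and all $h\ge0$,
\[
\alpha(h)=\sup_{F\in\mathcal F_{-\infty}^0,\ H\in\mathcal F_h^\infty}|P(F\cap H)-P(F)P(H)|\le\exp(-C_1h^\kappa)~.
\]
\end{assumption}

\begin{assumption}[Moments]\label{as:moments}
For every $m\ge2$ there is $K_m<\infty$ such that, for all $i$, (a) $\|W_{i,t}\|_m\le K_m$ and (b) $\|X_{i,t}\|_m\le K_m$.
\end{assumption}

Part (a) is weaker than Cai's Bernstein and uniformity conditions (his Assumptions 3 and 4). Taken at $i=j$ and lag zero, these give $E|W^{(a)}_{i,t}|^{2k}\le C_2^{k-2}k!\,M_2$ for all $k$. Part (b) is not among his formal assumptions, although his text asks for thin-tailed covariates and his proof applies Bernstein's inequality to their products. Example \ref{ex:regressors} shows that it cannot be omitted.

\begin{definition}
For $h\in\mathbb Z$ let $\gamma^{a,b}_{i,j}(h)=E[W^{(a)}_{i,t}W^{(b)}_{j,t-h}]$. The long-run covariance of units $i$ and $j$ is measured by
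\[
\sigma_{i,j}=\sum_{a,b=1}^p\big|\sigma^{a,b}_{i,j}\big|\quad,\quad \sigma^{a,b}_{i,j}=\sum_{h\in\mathbb Z}\gamma^{a,b}_{i,j}(h)~.
\]
\end{definition}

\begin{assumption}[Cluster Structure]\label{as:clusters}
A map $g$ assigns each unit to one of $q$ clusters, and:
\begin{enumerate}
\item[a.] $\sigma_{i,j}=0$ whenever $g(i)\ne g(j)$.
\item[b.] Each cluster is connected in the graph whose edges are the pairs with $\sigma_{i,j}\neq0$.
\item[c.] Every $\sigma_{i,i}$ and every nonzero $\sigma_{i,j}$ lies in $[\underline\sigma,\overline\sigma]$, where $0<\underline\sigma\le\overline\sigma<\infty$.
\end{enumerate}
\end{assumption}

Parts (a) and (c) come from Cai's Assumption 5, where $\sigma_{i,i}\ne0$ is implicit in the use of correlations. His part (b) asks only that each unit in a non-singleton cluster have one correlated partner. That condition does not identify the partition (Example \ref{ex:connected}).

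We write $\hat g\cong g$ when two maps induce the same partition of the units.

\section{The Method}\label{s:method}

\subsection{Cluster Recovery}

Let $\hat\beta$ be the pooled least squares estimator and $\hat W_{i,t}=X_{i,t}(Y_{i,t}-X_{i,t}'\hat\beta)$. The following is Cai's estimator, written as a bilinear form.

\begin{definition}
For an integer $1\le L\le T$, let $\omega(h)=\max\{1-|h|/L,\,0\}$. Let $A$ be the symmetric $T\times T$ matrix with $A_{s,t}=\omega(s-t)/(T-|s-t|)$, and set
\[
\hat\sigma_{i,j}=\sum_{a,b=1}^p\big|\hat\sigma^{a,b}_{i,j}\big|\quad,\quad
\hat\sigma^{a,b}_{i,j}=\sum_{s,t=1}^TA_{s,t}\,\hat W^{(a)}_{i,s}\,\hat W^{(b)}_{j,t}~.
\]
\end{definition}

\begin{algo}
Given a threshold $\tau>0$, link $i$ and $j$ if $\hat\sigma_{i,j}/\sqrt{\hat\sigma_{i,i}\hat\sigma_{j,j}}\ge\tau$. Let $\hat g$ label the connected components of the resulting graph.
\end{algo}

The output is arbitrary if $\hat\beta$ or one of the ratios is undefined. Cai takes $\tau=T^{\eta-1/2}$. His text and proof threshold the correlation, as above, while his displayed algorithm thresholds $\hat\sigma_{i,j}$ itself. All our results and examples hold for both versions.

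\subsection{Theoretical Results}

\begin{theorem}[Cluster Recovery]\label{t:main}
Let Assumptions \ref{as:model}--\ref{as:clusters} hold, and let $L\to\infty$, $L\le T$, $N=O(T^c)$ and $\tau\to0$ as $T\to\infty$. Suppose that:
\begin{enumerate}
\item[(V)] $\sqrt{L/T}=O(T^{-\varepsilon}\tau)$ for some $\varepsilon>0$, or $N$ is bounded and $\sqrt{L/T}=o(\tau)$;
\item[(B)] scores in different clusters are uncorrelated at all lags, or $1/L=o(\tau)$.
\end{enumerate}
Then
\[
P(\hat g\cong g)\to1~.
\]
\end{theorem}

Conditions (V) and (B) place the threshold above the sampling variation and the bias, respectively. The number and sizes of the clusters are unrestricted, $N$ may be fixed, and $c$ may be arbitrarily large. On the event $\hat g\cong g$, a test computed from the estimated partition coincides with the test computed from the true one. Their rejection probabilities therefore differ by $o(1)$.

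\subsection{Choice of Tuning Parameters}

We now specialize to the asymptotic regime of the original theorem.

\begin{corollary}\label{c:tuning}
Let Assumptions \ref{as:model}--\ref{as:clusters} hold, with $L\to\infty$, $L=o(\sqrt T)$ and $N=O(T^c)$. Then $P(\hat g\cong g)\to1$ in each of the following cases.
\begin{enumerate}
\item[i.] $\tau=T^{\eta-1/2}$ with $1/4<\eta<1/2$, and (B) holds.
\item[ii.] $\tau=T^{\eta-1/2}$ with $0<\eta\le1/4$, (B) holds, and $L=O(T^\theta)$ for some $\theta<2\eta$. If $N$ is bounded, $L=o(T^{2\eta})$ suffices.
\item[iii.] $\tau=L^{-1/4}$.
\end{enumerate}
\end{corollary}

Case (i) keeps Cai's threshold and covers all of his bandwidths and panel sizes for independent clusters. Example \ref{ex:noise} shows that no $\eta\le1/4$ does so. Case (iii) covers the same range when the clusters are only uncorrelated in the long run. Example \ref{ex:bias} shows that no threshold of the form $T^{\eta-1/2}$ does so.

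\begin{remark}
For bounded $N$, condition (V) is sharp: it is necessary in Example \ref{ex:noise}. For growing $N$ it includes an arbitrarily small polynomial margin. Some margin is needed, by the same example, but we do not determine the smallest one.
\end{remark}

\section{Relation to Existing Literature}\label{s:lit}

\subsection{Cai (2021)}

The procedure and the recovery claim are Cai's. We also keep his division of the error into bias and sampling variation. The proofs differ in how they treat sampling variation. Cai applies an exponential inequality for mixing sequences \citep[Theorem 1.4]{bosq} to five kinds of products of regressors and errors. He then combines the tail bounds over units, coordinates and lags. We use one moment lemma, which we prove, and one union bound over pairs of units.

Conditions (V) and (B) correspond to two errors in that argument. It bounds $\sum_{h=0}^L\omega(h)$ by $\log_2T$, whereas the sum equals $(L+1)/2$. It also takes the kernel-weighted covariance to vanish whenever the long-run covariance does, which fails if covariances at different lags cancel.

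\subsection{Thresholding of Long-Run Covariances}

\cite{bcl} apply the thresholding method of \cite{bl} to panels with unknown clusters. They assume thin-tailed regressors and define unrelated pairs by zero covariance at all lags, in line with our Assumption \ref{as:moments}(b) and the first alternative in (B). Their uniform rate is $L\sqrt{\log(LN)/T}$. It falls below $T^{\eta-1/2}$ only if $L=o(T^\eta)$, so it does not yield Corollary \ref{c:tuning}(i). \cite{sun} study support recovery for spectral density matrices of Gaussian and linear processes. \cite{lsf} obtain rates for thresholded long-run covariance matrices from an entrywise Bernstein bound, which they impose as a high-level assumption.

\subsection{Moment Inequalities for Quadratic Forms}

The rate $\sqrt{L/T}$ is classical, and our ingredients are known. Inequality \eqref{e:mixingale} below and its proof belong to the mixingale theory of \cite{mcleish} and \cite{hansen91}. Cutting a time gap at its midpoint is also a standard device of that theory, and \cite{hansen92} applies mixingale bounds to kernel covariance estimators.

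For independent variables, the Frobenius norm bound in Lemma \ref{l:forms}(b) goes back to \cite{whittle}. The closest dependent version we know is that of \cite{yaskov}. He treats $m=2$ under weaker conditions, starting from the same triangular sum and analyzing fourth-order covariances case by case. \cite{xw} obtain large deviation bounds under physical dependence by approximating with finitely dependent sequences. \cite{zl} pass from linear to quadratic statistics of $L$-mixing processes by showing that the dependence condition is inherited, as we do. What we add is a brief argument for all moments under strong mixing, and its use for cluster recovery.

\section{Conclusion}\label{s:concl}

Thresholding long-run correlations recovers the clusters of a long panel when the threshold vanishes more slowly than the noise and the bias between clusters. A single moment bound for linear and bilinear forms is enough to prove this. It also shows how the threshold must be tied to the bandwidth.

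\appendix
\section*{Appendices}

\section{Proofs}\label{a:proofs}

Throughout, $m\ge2$ is arbitrary and $E_t=E[\,\cdot\mid\mathcal F_{-\infty}^t]$. The symbol $\lesssim$ hides a constant that depends only on $m$, $p$ and the constants in the assumptions. We use two standard inequalities.

\medskip\noindent\emph{Mixing inequality} \citep[Lemma 2.1]{mcleish}. If $Z$ is $\mathcal F_t^\infty$-measurable and $k\ge0$, then $\|E_{t-k}Z-EZ\|_m\le6\,\alpha(k)^{1/(2m)}\|Z\|_{2m}$. Under Assumption \ref{as:mixing}, therefore,
\begin{equation}\label{e:mixing}
\|E_{t-k}Z-EZ\|_m\lesssim(1+k)^{-3}\|Z\|_{2m}~.
\end{equation}

\noindent\emph{Burkholder's inequality} (\citealp[Theorem 2.10]{hh}, followed by Minkowski's inequality). Martingale differences $D_1,\dots,D_T$ satisfy $\|\sum_tD_t\|_m\lesssim(\sum_t\|D_t\|_m^2)^{1/2}$.

\subsection{Proof of Theorem \ref{t:main}}

Call $u=(u_1,\dots,u_T)'$ \emph{regular} if each $u_t$ is a mean-zero scalar function of the data at date $t$, with $\|u_t\|_m\lesssim1$ for every $m$. Each coordinate of a unit's score is regular. Define the kernel-weighted covariances
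\[
\tilde\sigma_{i,j}=\sum_{a,b=1}^p\big|\tilde\sigma^{a,b}_{i,j}\big|\quad,\quad\tilde\sigma^{a,b}_{i,j}=\sum_{h\in\mathbb Z}\omega(h)\,\gamma^{a,b}_{i,j}(h)~.
\]
We need two lemmas.

\begin{lemma}[Linear and Bilinear Forms]\label{l:forms}
Let Assumption \ref{as:mixing} hold and let $u$ and $v$ be regular. For all nonrandom $w\in\mathbb R^T$ and $B\in\mathbb R^{T\times T}$,
\[
\text{(a)}\quad\|w'u\|_m\lesssim|w|~,\qquad\qquad\text{(b)}\quad\|u'Bv-E[u'Bv]\|_m\lesssim|B|~.
\]
\end{lemma}

\begin{lemma}[Sampling Error]\label{l:error}
Under Assumptions \ref{as:model}--\ref{as:moments}, there is an event $\Omega$ with $P(\Omega^c)\lesssim T^{-m/2}$ such that, for all $i$ and $j$,
\[
\|(\hat\sigma_{i,j}-\tilde\sigma_{i,j})1_\Omega\|_m\lesssim\sqrt{L/T}~.
\]
\end{lemma}

\subsubsection{Main Proof}

Fix $\delta>0$. By Lemma \ref{l:error}, Markov's inequality and a union bound,
\[
P\Big(\max_{i,j}|\hat\sigma_{i,j}-\tilde\sigma_{i,j}|>\delta\tau\Big)\lesssim T^{-m/2}+N^2\bigg(\frac{\sqrt{L/T}}{\delta\tau}\bigg)^m~.
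\]
Under (V) this tends to zero: take $m>2c/\varepsilon$ in the first alternative and $m=2$ in the second. Hence $\max_{i,j}|\hat\sigma_{i,j}-\tilde\sigma_{i,j}|=o_p(\tau)$.

For $h\ge0$, inequality \eqref{e:mixing} gives $|\gamma^{a,b}_{i,j}(h)|\le\|E_{t-h}W^{(a)}_{i,t}\|_2\|W^{(b)}_{j,t-h}\|_2\lesssim(1+h)^{-3}$, and negative lags are symmetric. Since $0\le1-\omega(h)\le|h|/L$, it follows that $|\tilde\sigma_{i,j}-\sigma_{i,j}|\lesssim1/L$. Thus either alternative in (B) gives $\tilde\sigma_{i,j}=o(\tau)$ uniformly over pairs in different clusters. Altogether,
\[
\max_{i,j}|\hat\sigma_{i,j}-\sigma_{i,j}|=o_p(1)\quad\text{and}\quad\max_{g(i)\ne g(j)}\hat\sigma_{i,j}=o_p(\tau)~.
\]
With probability tending to one, all $\hat\sigma_{i,j}$ with $\sigma_{i,j}\ne0$, including the diagonal ones, therefore lie in $[\underline\sigma/2,\,2\overline\sigma]$. Dividing by $\sqrt{\hat\sigma_{i,i}\hat\sigma_{j,j}}$ then changes each estimate by a factor bounded away from zero and infinity. Since $\tau\to0$, with probability tending to one both versions of the algorithm link every pair with $\sigma_{i,j}\ne0$ and no pair from different clusters. By Assumption \ref{as:clusters}(b), the connected components are then the clusters. \qed

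\subsubsection{Proof of Lemma \ref{l:forms}}

For $\mathcal F_{-\infty}^t$-measurable variables $Z_t$ and constants $\nu_t\ge0$, we claim that
\begin{equation}\label{e:mixingale}
\|E_{t-k}Z_t\|_m\lesssim\nu_t(1+k)^{-3}\ \text{ for all }t\text{ and }k\ge0
\quad\Longrightarrow\quad\Big\|\sum_{t=1}^TZ_t\Big\|_m\lesssim|\nu|~.
\end{equation}
Indeed, $Z_t=\sum_{k\ge0}(E_{t-k}Z_t-E_{t-k-1}Z_t)$ in $L^m$. For fixed $k$ the summands are martingale differences in $t$, with norms $\lesssim\nu_t(1+k)^{-3}$. Apply Burkholder's inequality for each $k$ and sum over $k$.

Part (a) follows from \eqref{e:mixing} and \eqref{e:mixingale} with $Z_t=w_tu_t$ and $\nu_t=|w_t|$.

For part (b) it suffices to treat the terms $B_{s,t}u_sv_t$ with $s\le t$, since the others take the same form when $u$ and $v$ are exchanged. Put
\[
S_t=\sum_{s\le t}B_{s,t}u_s\quad,\quad Z_t=v_tS_t-E[v_tS_t]\quad,\quad\nu_t^2=\sum_sB_{s,t}^2~.
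\]
As $|\nu|=|B|$, we only have to check the premise of \eqref{e:mixingale}. Fix $t$ and $k$, and cut the sum at the midpoint $r=t-\lceil k/2\rceil$. That is, write $S_t=S^-+S^+$, where $S^-$ collects the terms with $s\le r$. By part (a), $\|S^\pm\|_{4m}\lesssim\nu_t$.

The product $v_tS^+$ is $\mathcal F_r^\infty$-measurable and $r-(t-k)=\lfloor k/2\rfloor$. So by \eqref{e:mixing},
\[
\|E_{t-k}[v_tS^+]-E[v_tS^+]\|_m\lesssim(1+k)^{-3}\|v_t\|_{4m}\|S^+\|_{4m}\lesssim\nu_t(1+k)^{-3}~.
\]
The sum $S^-$ is $\mathcal F_{-\infty}^r$-measurable. Conditioning first at date $r$, and then applying \eqref{e:mixing} to $v_t$,
\[
\|E_{t-k}[v_tS^-]-E[v_tS^-]\|_m\le2\|S^-E_rv_t\|_m\le2\|S^-\|_{2m}\|E_rv_t\|_{2m}\lesssim\nu_t(1+k)^{-3}~.
\]
Adding the two bounds gives the premise of \eqref{e:mixingale}. \qed

\subsubsection{Proof of Lemma \ref{l:error}}

Let $\hat G=(NT)^{-1}\sum_{i,t}X_{i,t}X_{i,t}'$ and $\bar W=(NT)^{-1}\sum_{i,t}W_{i,t}$. By Minkowski's inequality, the entries of $N^{-1}\sum_iX_{i,t}X_{i,t}'-G$ and of $N^{-1}\sum_iW_{i,t}$ are regular. Lemma \ref{l:forms}(a) thus gives $\|\hat G-G\|_m+\|\bar W\|_m\lesssim T^{-1/2}$. Set $\Omega=\{|\hat G-G|\le\underline\lambda/2\}$, so that $P(\Omega^c)\lesssim T^{-m/2}$ by Markov's inequality. On $\Omega$ we have $|\hat\beta-\beta|=|\hat G^{-1}\bar W|\le2|\bar W|/\underline\lambda$. Since $\hat W_{i,t}-W_{i,t}=-X_{i,t}X_{i,t}'(\hat\beta-\beta)$, H\"older's inequality yields, for every $m$,
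\begin{equation}\label{e:resid}
\|(\hat W_{i,t}-W_{i,t})1_\Omega\|_m\lesssim T^{-1/2}~.
\end{equation}

Fix $i,j,a,b$. Let $u_t=W^{(a)}_{i,t}$ and $v_t=W^{(b)}_{j,t}$, with estimation errors $d_t=(\hat W^{(a)}_{i,t}-u_t)1_\Omega$ and $e_t=(\hat W^{(b)}_{j,t}-v_t)1_\Omega$. Exactly $T-|h|$ pairs of dates have lag $h$, so $E[u'Av]=\tilde\sigma^{a,b}_{i,j}$. Hence on $\Omega$,
\[
\hat\sigma^{a,b}_{i,j}-\tilde\sigma^{a,b}_{i,j}=(u'Av-E[u'Av])+d'Av+e'Au+d'Ae~.
\]
Because $L\le T$, the entries of $A$ lie in $[0,1/T]$. Each row has at most $2L$ nonzero entries, and so has norm at most $\sqrt{2L}/T$. By Lemma \ref{l:forms} and \eqref{e:resid},
\begin{align*}
\|u'Av-E[u'Av]\|_m&\lesssim|A|\le\sqrt{2L/T}~,\\
\|d'Av\|_m&\le\sum_s\|d_s\|_{2m}\|(Av)_s\|_{2m}\lesssim T\cdot T^{-1/2}\cdot\frac{\sqrt L}{T}=\sqrt{L/T}~,\\
\|d'Ae\|_m&\le\sum_{s,t}A_{s,t}\|d_s\|_{2m}\|e_t\|_{2m}\lesssim L/T\le\sqrt{L/T}~.
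\end{align*}
The term $e'Au$ is bounded like $d'Av$. Finally, $|\hat\sigma_{i,j}-\tilde\sigma_{i,j}|\le\sum_{a,b}|\hat\sigma^{a,b}_{i,j}-\tilde\sigma^{a,b}_{i,j}|$. \qed

\subsection{Proof of Corollary \ref{c:tuning}}

The ratio $\sqrt{L/T}/\tau$ is $O(T^{1/4-\eta})$ in case (i). In case (ii) it is $O(T^{\theta/2-\eta})$, or $o(1)$ with $N$ bounded. In case (iii) it is $L^{3/4}T^{-1/2}=O(T^{-1/8})$, and $1/L=o(\tau)$. Theorem \ref{t:main} applies in each case. \qed

\section{Counterexamples to the Uncorrected Statement}\label{a:examples}

This appendix is not used in the proof. Let $\xi_{i,t}$ be independent uniform signs, $\xi_i=(\xi_{i,1},\dots,\xi_{i,T})'$, and let $\iota$ be the vector of $T$ ones. In every example $p=1$, the scores take the values $\pm1$, and $\alpha(h)=0$ for $h\ge2$. Assumptions 1--5 of \cite{cai} hold as printed, with $C_1=\kappa=C_2=M_2=M_k=1$. The entries of $A$ sum to $L$, and each row sums to at most $2L/T$. Consequently,
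\begin{equation}\label{e:A}
\iota'A\iota=L\quad,\quad\iota'A\xi_i=O_p(L/\sqrt T)\quad,\quad|A^2|\le(2L/T)|A|~.
\end{equation}

\begin{example}[Sampling Noise]\label{ex:noise}
Fix $N\ge2$ and let $X_{i,t}=1$ and $U_{i,t}=\xi_{i,t}$, so that the clusters are independent singletons. Let $L\to\infty$ with $L=o(T)$. Then
\[
|A|^2=\sum_{|h|<L}\frac{\omega(h)^2}{T-|h|}\sim\frac{2L}{3T}~.
\]
Since $\hat\beta-\beta=O_p(T^{-1/2})$, \eqref{e:A} gives $\hat\sigma_{1,2}=|\xi_1'A\xi_2|+O_p(L/T)$. Also $\hat\sigma_{i,i}\to1$ in probability by Lemma \ref{l:error}.

Given $\xi_2$, the variable $\xi_1'A\xi_2$ is a sum of independent signs with weights $z=A\xi_2$. By Lemma \ref{l:forms},
\[
\big\||z|^2-|A|^2\big\|_2\lesssim|A^2|=o(|A|^2)\quad,\quad E\sum_tz_t^4\lesssim L^2/T^3=o(|A|^4)~.
\]
Lyapunov's theorem, applied conditionally, shows that $\xi_1'A\xi_2/|A|$ is asymptotically standard normal. The probability of linking units 1 and 2 is therefore
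\[
P\Big(|\mathrm N(0,1)|\ge\tau\sqrt{3T/(2L)}\Big)+o(1)~.
\]
Thus recovery requires $\sqrt{L/T}=o(\tau)$. In particular, if $\tau=T^{\eta-1/2}$ with $\eta<1/4$, and $L=\lceil T^\theta\rceil$ with $2\eta<\theta<1/2$, then $P(\hat g\cong g)\to0$.

For $\eta=1/4$, fix an integer $n$ and take $L=\lceil\sqrt T/n\rceil$. The pairs $(1,2),(3,4),\dots$ are linked with the same positive limiting probability, and independently in the limit. Hence there is a fixed $N=N_n$ for which $P(\hat g\cong g)<1/n$ for all large $T$. Letting $n$ grow slowly enough with $T$ gives $L\to\infty$, $L=o(\sqrt T)$, $N\le T$ and $P(\hat g\cong g)\to0$.
\end{example}

\begin{example}[Kernel Bias]\label{ex:bias}
Let $N=2$, $X_{i,t}=1$ and $U_{1,t}=\xi_{1,t}$. Let $U_{2,t}=\xi_{1,t}$ if $\xi_{2,t}=1$, and $U_{2,t}=-\xi_{1,t-1}$ otherwise. The only nonzero cross-covariances are $\gamma_{1,2}(0)=1/2$ and $\gamma_{1,2}(-1)=-1/2$. We have $\sigma_{1,2}=0$, $\sigma_{1,1}=1$ and $\sigma_{2,2}=1/2$, so the clusters are singletons. However, $\tilde\sigma_{1,2}=1/(2L)$.

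Take $L=\lceil\log T\rceil$ and $\tau=T^{\eta-1/2}$ with any $0<\eta<1/2$, so that (V) holds. By Lemma \ref{l:error}, $2L\hat\sigma_{1,2}\to1$ and $\hat\sigma_{i,i}\to\sigma_{i,i}$ in probability. Since $L\tau\to0$, the two units are linked with probability tending to one.
\end{example}

\begin{example}[Disconnected Clusters]\label{ex:connected}
Let $N=4$, $X_{i,t}=1$, $U_{1,t}=U_{2,t}=\xi_{1,t}$ and $U_{3,t}=U_{4,t}=\xi_{2,t}$. Cai's Assumption 5 holds for the partition $\{1,2\},\{3,4\}$ and also for the single cluster $\{1,2,3,4\}$. No procedure recovers both with probability tending to one.
\end{example}

\begin{example}[Unbounded Regressors]\label{ex:regressors}
Let $N=T$, $X_{i,t}=2^{i/2}$ and $U_{i,t}=2^{-i/2}\xi_{i,t}$. Then $W_{i,t}=\xi_{i,t}$ and the clusters are independent singletons. The estimated scores are $\hat W_{i,t}=\xi_{i,t}-2^{i-N}\zeta$, where
\[
\zeta=2^N(\hat\beta-\beta)=\frac{2^N}{2^{N+1}-2}\cdot\frac1T\sum_{i,t}\xi_{i,t}\ \overset{d}{\to}\ \mathrm N(0,1/4)~.
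\]
Let $L\to\infty$ with $L=o(\sqrt T)$. For $i,j\in\{N-1,N\}$, Lemma \ref{l:forms}(b) gives $\xi_i'A\xi_j=O_p(1)$, so by \eqref{e:A},
\[
\hat\sigma_{i,j}=2^{i+j-2N}\zeta^2L+O_p(1)~.
\]
In probability, $\hat\sigma_{N-1,N}$ diverges and the corresponding correlation tends to one. For every threshold $\tau\to0$, the last two units are linked with probability tending to one.
\end{example}

\end{document}
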